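# Understanding ERM Feature Learning Beyond Linear Activations and Bounded Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained by empirical risk minimization (ERM) often rely on spurious features even though they also encode invariant ones. Chen et al. (2023) explained this in a two-layer CNN by proving that the more strongly correlated spurious feature receives the larger update at each iteration. Their theorem requires a linear activation, vanishing noise and bounded total training time. We remove these three restrictions. In high dimension, at any fixed noise-to-signal ratio, we show that the feature updates of every filter follow an explicit recursion, with a relative error that does not grow with time. The spurious feature is therefore learned faster at *every* iteration, while the invariant feature always keeps a constant fraction of its size. This holds for all time with linear and leaky ReLU activations, and for an exponentially long time with ReLU. Under an explicit condition on the correlations, the ordering also holds for all time with ReLU. We further find that the apparent convergence of the features is a plateau. Once the network memorizes the noise, both features grow logarithmically. For weak noise, their ratio falls from $\theta_\alpha/\theta_\beta$ to $\sinh\theta_\alpha/\sinh\theta_\beta$, where $\theta_\alpha$ and $\theta_\beta$ are the log-odds of the two features.

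## 1 Introduction

Networks trained by ERM can fail out of distribution (OOD) because they exploit correlations specific to the training environments. Yet retraining only their last layer often restores much of the lost accuracy [2], so the invariant features must have been learned to some degree.

Chen et al. [1] studied this tension in a two-layer CNN trained on one invariant feature, one spurious feature and a noise patch. Their main result on ERM [1, Theorems 4.1 and D.1] says that the spurious feature has the larger increment in each of $T$ iterations. It has three restrictions.

- The activation is the identity. For nonlinear activations, [1] outlines an early-time argument but does not complete it.
- The step size $\eta$ is chosen so that $\eta T/m=O(1)$, where $m$ is the width.
- The noise is so weak that it changes the logits by only $O(1/n)$, where $n$ is the sample size.

These restrictions exclude the stage in which a network fits its training set. We therefore ask:

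> *Does the spurious feature stay ahead when a nonlinear network is trained long enough to memorize its data, and how much of the invariant feature survives?*

First, we show that **the ordering persists** (Theorem 4.2). We treat every activation $\max(z,az)$ with $a\in[0,1]$, every fixed noise-to-signal ratio, and a step size independent of the horizon. The horizon is infinite for $a>0$ and exponentially long for ReLU. For ReLU, the ordering also holds forever when the spurious odds exceed the invariant odds by a factor greater than $9/4$ (Proposition 4.3).

Second, we determine **how much invariant feature is learned**. It is at least a constant fraction of the spurious feature throughout, and we compute this fraction before and after memorization (Corollary 4.5). The theorem of [1] gives no lower bound on the invariant feature.

These results assume high dimension and environments of equal size. The second assumption cannot simply be dropped (Proposition 4.4). In the weak-noise regime of [1], we also extend the theorem to the same activations without either assumption (Theorem 4.6).

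## 2 Related Work

**On Spurious Feature Learning.** The closest work is [1]. We use its model, which builds on the two-bit environments of [3] and the patch model of [4]. We also use its idea of studying the sum and difference of the two feature coefficients. The plateau values below appear in [1] as a stationary point of the noiseless dynamics.

Other analyses treat the early phase of a cubic CNN [5], an early linearization [6], or layer-wise training [7]. LaBonte and Muthukumar [8] train both layers of a ReLU network by online SGD on an XOR signal with a linear shortcut. Their main theorem covers $O(\eta^{-1}\log d)$ steps and a vanishing minority fraction. We study a fixed sample, constant correlation strengths and unbounded time.

**On Training with Memorized Noise.** Along the direction where the two features disagree, our problem resembles learning one signal under label noise, with a flip rate that can be arbitrarily close to $1/2$. Kou et al. [9] prove monotone signal growth for ReLU CNNs over a polynomial horizon $T$. They require a small flip rate and, in our notation, a noise-to-signal ratio $\kappa\gtrsim\log T$. Meng et al. [10] treat XOR data. Kou, Chen and Gu [11] reach infinite time for nearly orthogonal inputs, which here would require large $\kappa$.

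From this line of work we borrow the tracking of activation patterns, the comparison of loss derivatives across samples (originating in [12]), and the recursion behind logarithmic growth. Constant-factor comparisons do not suffice here, because for small $\kappa$ the opposing gradients almost cancel. Our new ingredients are a lower bound on what remains after this cancellation and an approximation accurate enough to preserve its sign forever. The linearity of the odd part of leaky ReLU was exploited earlier in [13].

**On Memorization and Robustness.** Memorization is known to aggravate spurious correlations in linear models [14, 15], and [16] relates overparameterization to ridge regularization in this context. For the linear activation, our asymptotic growth rates can be anticipated from the max-margin bias of gradient descent [17] and its agreement with least-squares interpolation in high dimension [18]. Those results do not control individual iterations.

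## 3 Preliminaries and Problem Definition

**Notations.** We write $\Delta x^t=x^{t+1}-x^t$ and $g(z)=1/(1+e^z)$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $\alpha,\beta,a$ below.

**Definition 3.1** (Data model of [1]). There are $E$ environments. Environment $e$ supplies $n_e$ independent samples, each with a uniform label $y\in\{\pm1\}$ and two patches
$$\mathbf x_1=y\,\mathrm{Rad}(\alpha)\,\mathbf v_1+y\,\mathrm{Rad}(\beta_e)\,\mathbf v_2,\qquad \boldsymbol\xi\sim\mathcal N\big(0,\sigma_p^2(\mathbf I_d-\mathbf v_1\mathbf v_1^\top-\mathbf v_2\mathbf v_2^\top)\big).$$
Here $d\ge3$, and $\mathbf v_1,\mathbf v_2$ are the first two basis vectors. The variable $\mathrm{Rad}(p)$ equals $-1$ with probability $p$ and $+1$ otherwise. The label, the two signs and the noise are independent.

Let $n=\sum_en_e$, $\underline n=\min_en_e$ and $\beta=\frac1E\sum_e\beta_e$. We assume
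$$0<\beta<\alpha<\tfrac12,$$
so the spurious feature $\mathbf v_2$ is on average more predictive than the invariant feature $\mathbf v_1$. For $p\in\{\alpha,\beta\}$, set $\mu_p=1-2p$ and $\theta_p=\log\frac{1-p}{p}$.

**CNN model.** The network is
$$f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\psi(\langle\mathbf w_{j,r},\mathbf x_1\rangle)+\psi(\langle\mathbf w_{j,r},\boldsymbol\xi\rangle)\big],\qquad\psi(z)=\max(z,az),$$
with $a\in[0,1]$ and the convention $\psi'(0)=(1+a)/2$. The theorem of [1] concerns $a=1$. The initial weights are independent $\mathcal N(0,\sigma_0^2)$ variables with $\sigma_0>0$.

**ERM objective.** We run gradient descent with step size $\eta$ on
$$L(\mathbf W)=\sum_e\frac1{n_e}\sum_{i\in e}\log\big(1+e^{-y_if(\mathbf W,\mathbf x_i)}\big).$$
The invariant and spurious coefficients of a filter are $\Lambda^t_{j,r}=\langle\mathbf w^t_{j,r},j\mathbf v_1\rangle$ and $\Gamma^t_{j,r}=\langle\mathbf w^t_{j,r},j\mathbf v_2\rangle$. Our statements hold for all filters simultaneously, so we usually omit $j,r$. The learned parts are $\hat\Lambda^t=\Lambda^t-\Lambda^0$ and $\hat\Gamma^t=\Gamma^t-\Gamma^0$.

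**Reference recursion.** Let $q_a=1+a^2$ for $a>0$, and $q_0=1/2$. Define the effective step size, the noise-to-signal ratio and two related quantities by
$$\tau=\frac{(1+a)^2E\eta}{m},\qquad\kappa=\frac{q_a\,\sigma_p^2(d-2)}{(1+a)^2\,n},\qquad\bar\kappa=\frac{\kappa}{1+\kappa},\qquad\gamma_t=\frac1{1+\tau\kappa t}.$$
The vector $y\mathbf x_1$ equals $\pm\mathbf u_1$ or $\pm\mathbf u_2$, where $\mathbf u_1=\mathbf v_2+\mathbf v_1$ and $\mathbf u_2=\mathbf v_2-\mathbf v_1$ are orthogonal. Averaged over environments, it equals $\pm\mathbf u_k$ with probability $\pi_k^\pm$, where
$$\pi_1^+=(1-\alpha)(1-\beta),\quad\pi_1^-=\alpha\beta,\quad\pi_2^+=\alpha(1-\beta),\quad\pi_2^-=(1-\alpha)\beta.$$
For each axis $k\in\{1,2\}$, start from $p_0=\nu_0^\pm=0$ and iterate
$$\begin{aligned}\zeta_t^\pm&=\pm p_t+\nu_t^\pm,&U_t&=\pi_k^+g(\zeta_t^+)-\pi_k^-g(\zeta_t^-),\\ p_{t+1}&=p_t+\tau U_t,&\nu^\pm_{t+1}&=\nu^\pm_t+\tau\kappa\,g(\zeta^\pm_t).\end{aligned}\tag{1}$$
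Here $p_t$ models the feature part of a margin and $\nu_t^\pm$ its memorized part. We add a superscript $(k)$ when the axis matters. Finally, for a failure probability $\rho\in(0,1)$, let $\iota=\log(8nm/\rho)$.

## 4 Theoretical Understanding of ERM Feature Learning

### 4.1 Feature Learning over the Whole Trajectory

Below, $c_0>0$ is a sufficiently small constant depending only on $\alpha,\beta,a$.

**Condition 4.1.** Let $\kappa>0$, $0<\epsilon\le c_0$ and $\delta=\epsilon\bar\kappa^4$. The environments have equal sizes, and
$$n\ge\frac{\iota}{\delta^2},\qquad d\ge\frac{n^2\iota}{\delta^2},\qquad\tau\le\frac{\delta}{1+\kappa},\qquad\sigma_0\le\frac{c_0\,\delta\min\{1,\sqrt{\kappa/n}\}}{(1+\kappa)\sqrt\iota}.$$
If $a>0$, set $T_*=\infty$. If $a=0$, assume also $m\ge\iota/\delta^2$, and define $T_*$ by
$$\log(1+\tau\kappa T_*)=\frac{c_0\,\delta\,\sigma_0\sigma_p\,d}{n\sqrt\iota}.$$

There is no upper bound on $\kappa$, and $\kappa$ may also decay as a small power of $n$. A dimension of order $n^2$, up to logarithms, is assumed in [9] as well. For ReLU with fixed $\kappa,\epsilon$ and the largest permitted $\sigma_0$, we have $\log(1+\tau\kappa T_*)\asymp\sqrt d/(n\iota)$.

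**Theorem 4.2.** *Under Condition 4.1, with probability at least $1-\rho$, every filter satisfies, at every iteration $t\le T_*$,*
$$\Delta(\Gamma^t+\Lambda^t)=(1+O(\epsilon))\frac{\tau U_t^{(1)}}{1+a},\qquad\Delta(\Gamma^t-\Lambda^t)=(1+O(\epsilon))\frac{\tau U_t^{(2)}}{1+a}.\tag{2}$$
*Moreover, for these $t$:*

*(i) The spurious feature is learned faster:*
$$\Delta\Gamma^t-|\Delta\Lambda^t|\ge\frac{c\,\tau\bar\kappa^2}{1+\tau\kappa t}>0.$$

*(ii) The invariant feature is also learned: $0<c\,\hat\Gamma^t\le\hat\Lambda^t<\hat\Gamma^t$ for $t\ge1$.*

*(iii) Both features grow logarithmically:*
$$(1+a)(\hat\Gamma^t\pm\hat\Lambda^t)=(1+O(\epsilon))\,\frac{\mu_\beta\pm\mu_\alpha}{1+2\kappa\pm\mu_\alpha\mu_\beta}\,\log(1+\tau\kappa t)+O\Big(\frac1{1+\kappa}\Big).$$

The proof is in Appendix B.3. The main difficulty is that the increments tend to zero, so an approximation with accumulating error would eventually lose their sign. We show that errors in the margins are both created and damped at rates proportional to $\gamma_t$. They therefore stay small forever.

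The horizon for ReLU is finite because filters that start inactive on a noise patch may eventually be activated by other samples. This can at most double a sample's memorization speed, up to lower-order terms. A large enough gap between the correlations absorbs that effect.

**Proposition 4.3.** *Assume Condition 4.1 with $a=0$ and $\tau\kappa T_*\ge1/\delta$. If*
$$\frac{\alpha(1-\beta)}{(1-\alpha)\beta}>\frac94,$$
*then with probability at least $1-\rho$, every filter satisfies $\Delta\Gamma^t>|\Delta\Lambda^t|$ for all $t\ge0$.*

The proof is in Appendix B.4. The theorem of [1] allows environments of different sizes. The next result, proved in Appendix B.5, shows that an all-time theorem cannot allow them in general.

**Proposition 4.4.** *Let $a=1$, $E=2$, $(\alpha,\beta_1,\beta_2)=(0.25,0.05,0.4)$ and $n_2=9n_1$, so that $\beta<\alpha$. Fix $\kappa>0$ and $\rho\in(0,1)$. If $n$ is large, $d$ is large given $n$, and $\eta$ is sufficiently small, then $\Gamma^t-\Lambda^t\to-\infty$ with probability at least $1-\rho$.*

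### 4.2 The Effect of Memorization

Define
$$\mathcal S(\kappa)=\frac{\mu_\alpha\,(1+2\kappa-\mu_\beta^2)}{\mu_\beta\,(1+2\kappa-\mu_\alpha^2)}.$$
This function is increasing. Since $\mu_p=\tanh(\theta_p/2)$, we have $\mathcal S(0)=\sinh\theta_\alpha/\sinh\theta_\beta$.

**Corollary 4.5.** *On the event of Theorem 4.2, for $1\le t\le T_*$,*
$$\frac{\hat\Lambda^t}{\hat\Gamma^t}=\frac{\theta_\alpha}{\theta_\beta}+O\big(\epsilon+e^{-c\tau t}+\tau\kappa t\big)\qquad\text{and}\qquad\frac{\hat\Lambda^t}{\hat\Gamma^t}=\mathcal S(\kappa)+O\Big(\epsilon+\frac1{\log(1+\tau\kappa t)}\Big).$$

For small $\kappa$, the first formula describes a plateau during $1\ll\tau t\ll1/\kappa$. The second describes the ratio after memorization. Because $\sinh(x)/x$ increases on $(0,\infty)$, we have $\mathcal S(0)<\theta_\alpha/\theta_\beta$. For $\alpha=0.25$ and $\beta=0.01$, the two values are about $0.027$ and $0.24$. Weakening the noise thus delays the decline in the invariant share, but does not prevent it.

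### 4.3 Feature Learning in Arbitrary Dimension

Before memorization, we need no assumption on the dimension or on the balance of the environments.

**Theorem 4.6.** *Let $a\in[0,1]$, $\tau\le1$ and $0<\delta\le c_0$. Suppose that*
$$\underline n\ge\iota/\delta^2,\qquad\sigma_p\le1,\qquad\sigma_p^2d\,\iota/\underline n\le\delta^2,\qquad\sigma_0(1+\sigma_p\sqrt d)\,\iota\le\delta.$$
*With probability at least $1-\rho$, for every filter and all $t\le c_0\tau^{-1}\log(1/\delta)$, we have $\Delta\Gamma^t>|\Delta\Lambda^t|$ and*
$$|(1+a)\Lambda^t-\theta_\alpha|+|(1+a)\Gamma^t-\theta_\beta|\le C\big(e^{-c\tau t}+\sqrt\delta\big).$$

The proof is in Appendix B.6. This covers the regime of [1], namely bounded $\tau T$, large samples and vanishing noise. It also allows noise of constant variance when $\underline n\gg d\iota$.

## 5 Conclusions

In the model of [1], the faster learning of the spurious feature survives nonlinear activations, substantial noise and training to interpolation. The invariant feature is always learned in constant proportion, which is consistent with the success of last-layer retraining. When the noise is weak, memorization lowers that proportion by an explicit amount.

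## Appendix A: Limitations and Future Directions

As in [1], the second layer is fixed and there are two features. We do not treat smooth activations, and we have not optimized the dimension requirement or the power of $\bar\kappa$ in Condition 4.1. For ReLU beyond $T_*$, we prove only the ordering of increments, and only under the condition of Proposition 4.3. We do not know whether the constant $9/4$ can be replaced by $1$.

## Appendix B: Proofs for Theoretical Results

### B.1 Update rules and auxiliary lemmas

Give sample $i$ of environment $e$ the weight $\omega_i=1/(En_e)$, so that $\sum_i\omega_i=1$. Write
$$\mathbf x_{i,1}=b_i\mathbf u_{k_i},\qquad y_i=s_ib_i,\qquad b_i,s_i\in\{\pm1\}.$$
Samples with the same $(k,b)$ form a *cell*. Those with the same $(k,b,s)$ form a *class*. Define
$$P_{k,j,r}=\langle\mathbf w_{j,r},j\mathbf u_k\rangle,\qquad Q_{j,r,i}=jy_i\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle.$$
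Thus $P_1=\Gamma+\Lambda$ and $P_2=\Gamma-\Lambda$. The margin $z_i=y_if(\mathbf W,\mathbf x_i)$ equals $s_i\Phi_{k_i,b_i}+N_i$, where
$$\Phi_{k,b}=\frac1m\sum_{j,r}jb\,\psi(jbP_{k,j,r}),\qquad N_i=\frac1m\sum_{j,r}jy_i\,\psi(jy_iQ_{j,r,i}).$$
With $g_i=g(z_i)$, a gradient step is
$$\Delta\mathbf w_{j,r}=\frac{j\tau}{(1+a)^2}\sum_i\omega_ig_iy_i\big[\psi'(\langle\mathbf w_{j,r},\mathbf x_{i,1}\rangle)\mathbf x_{i,1}+\psi'(\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle)\boldsymbol\xi_i\big].\tag{3}$$
Taking the inner product with $j\mathbf u_k$ gives
$$\Delta P_{k,j,r}=\frac{\tau}{1+a}\sum_{b=\pm1}\frac{\psi'(jbP_{k,j,r})}{1+a}V_{k,b},\qquad V_{k,b}=2\sum_{i\in\text{cell}(k,b)}\omega_is_ig_i.\tag{4}$$
Since $\psi'(x)+\psi'(-x)=1+a$, the sum over $b$ in (4) is a convex combination of $V_{k,+1}$ and $V_{k,-1}$.

**Lemma B.1.** *Fix $\delta>0$. With probability at least $1-\rho/2$, the following hold for all indices.*

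*(a) Each class satisfies $2\sum_{i\in\mathrm{class}(k,b,s)}\omega_i=\pi_k^s+O(\sqrt{\iota/(E\underline n)})$.*

*(b) $|\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle-\sigma_p^2(d-2)\mathbf 1_{i=i'}|\le C\sigma_p^2(\sqrt{d\iota}+\iota)$.*

*(c) $|P^0_{k,j,r}|\le C\sigma_0\sqrt\iota$ and $|Q^0_{j,r,i}|\le C\sigma_0\|\boldsymbol\xi_i\|\sqrt\iota$.*

*(d) The fraction of $r$ with $Q^0_{y_i,r,i}>0$ is $\frac12+O(\sqrt{\iota/m})$. The fraction with $|Q^0_{y_i,r,i}|\le\delta\sigma_0\|\boldsymbol\xi_i\|$ is at most $\delta+C\sqrt{\iota/m}$.*

*(e) The matrix $\boldsymbol\Sigma=\sum_i\omega_i\boldsymbol\xi_i\boldsymbol\xi_i^\top$ satisfies $\|\boldsymbol\Sigma\|\le C\sigma_p^2(1+d\iota/\underline n)$.*

*Proof.* Part (a) is Hoeffding's inequality with $\sum_i\omega_i^2\le1/(E\underline n)$, and (b) is Bernstein's inequality. Conditionally on the data, (c) is a Gaussian tail bound and (d) is Hoeffding's inequality. For (e), use in each environment that a standard Gaussian $n_e\times d$ matrix has norm at most $C(\sqrt{n_e}+\sqrt d+x)$ with probability at least $1-2e^{-x^2}$ [19, Theorem 4.4.5]. A union bound finishes the proof. ∎

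**Lemma B.2** (Stability). *Let $\mathbf K$ be symmetric with spectrum in $[\underline K,\overline K]\subset(0,\infty)$. Suppose that for $t_0\le t<t_1$,*
$$\mathbf x_{t+1}=(\mathbf I-\tau\mathbf K\mathbf H_t)\mathbf x_t+\tau\mathbf f_t,$$
*where $\mathbf H_t$ is symmetric, $0\prec h_t\mathbf I\preceq\mathbf H_t\preceq(\tau\overline K)^{-1}\mathbf I$ and $\|\mathbf f_t\|\le Bh_t$. Then, for $t_0\le t\le t_1$,*
$$\|\mathbf x_t\|\le(\overline K/\underline K)^{1/2}\max\{\|\mathbf x_{t_0}\|,\,B/\underline K\}.$$

*Proof.* Set $\mathbf y_t=\mathbf K^{-1/2}\mathbf x_t$. The symmetric matrix $\mathbf I-\tau\mathbf K^{1/2}\mathbf H_t\mathbf K^{1/2}$ has spectrum in $[0,1-\tau\underline Kh_t]$. Hence
$$\|\mathbf y_{t+1}\|\le(1-\tau\underline Kh_t)\|\mathbf y_t\|+\tau\underline Kh_t\cdot B\underline K^{-3/2}.$$
Thus $\|\mathbf y_t\|\le\max\{\|\mathbf y_{t_0}\|,B\underline K^{-3/2}\}$, which gives the claim. ∎

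### B.2 Analysis of the reference recursion

Set
$$\theta_k=\log\frac{\pi_k^+}{\pi_k^-},\qquad\lambda_k=\frac{\pi_k^+-\pi_k^-}{\pi_k^++\pi_k^-+\kappa}.$$
Direct substitution gives, with upper signs for $k=1$ and lower signs for $k=2$,
$$\theta_k=\theta_\beta\pm\theta_\alpha>0,\qquad\lambda_k=\frac{\mu_\beta\pm\mu_\alpha}{1+2\kappa\pm\mu_\alpha\mu_\beta},\qquad\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}=\mathcal S(\kappa).\tag{5}$$

**Lemma B.3.** *Let $\kappa>0$ and $\tau(1+\kappa)\le c_0$. For both axes and all $t\ge0$:*

*(a) $\zeta_t^+\ge\zeta_t^-$, $\ \zeta_t^\pm=\log(1/\gamma_t)+O(1)$, and $c\bar\kappa^2\gamma_t\le U_t\le C\gamma_t$.*

*(b) $p_t=\lambda_k\big(\log(1/\gamma_t)+O(1)\big)$.*

*(c) $p_t^{(1)}-p_t^{(2)}\ge c\,p_t^{(1)}$.*

*(d) If $\tau\kappa t\le1$, then $|p_t-\theta_k|\le C(e^{-c\tau t}+\tau\kappa t)$.*

*Proof.* We omit $k$ when it is fixed, and write $g_\pm=g(\zeta_t^\pm)$. Summing (1) gives
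$$\kappa p_t=\pi^+\nu_t^+-\pi^-\nu_t^-.\tag{6}$$

**(a)** Define
$$R_t=\log\frac{\pi^+g_+}{\pi^-g_-},\qquad Y_t=\zeta_t^++\zeta_t^-=\nu_t^++\nu_t^-\ge0,\qquad D_t=\zeta_t^+-\zeta_t^-.$$
Then $U_t=\pi^+g_+(1-e^{-R_t})$ and $R_0=\theta$. We prove by induction that
$$R_t\ge\min\{\theta/4,\;c_1\kappa\bar\kappa\}\tag{7}$$
for a constant $c_1>0$.

Suppose (7) holds up to time $t$. Then $U$ is positive up to time $t$, and $U_t\le g_+R_t$. We have $D_0=0$ and $\Delta D=2\tau U+\tau\kappa(g_+-g_-)$. Since $g$ is $\frac14$-Lipschitz, $D$ stays nonnegative. Consequently $g_+\le g_-\le e^\theta g_+$. The identity $g(z)/(1-g(z))=e^{-z}$ gives
$$1-g_+-g_-=(1-e^{-Y_t})(1-g_+)(1-g_-)\ge0.\tag{8}$$
Therefore $g_-\le e^\theta(1-g_-)$, and so $1-g_\pm\ge1/(1+e^\theta)$.

Let $\varphi=-\log g$. Then $R_t=\theta+\varphi(\zeta_t^-)-\varphi(\zeta_t^+)$, with $\varphi'=1-g$ and $0<\varphi''\le g$. In particular $|\Delta R_t|\le2\tau(1+\kappa)\le\theta/4$. This proves (7) at time $t+1$ if $R_t>\theta/2$.

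Now suppose $R_t\le\theta/2$. Then $g_-\ge e^{\theta/2}g_+$, and hence $D_t\ge\theta/2$. By (6),
$$D_t=2p_t+\nu_t^+-\nu_t^-\le(2/\kappa+1)Y_t\le2Y_t/\bar\kappa.$$
Thus $Y_t\ge\theta\bar\kappa/4$, and (8) yields
$$(g_--g_+)(1-g_+-g_-)\ge c\bar\kappa g_+.$$
The margin increments are $\Delta\zeta_t^\pm=\tau(\pm U_t+\kappa g_\pm)$, and $\Delta\zeta_t^+>0$. Use convexity of $\varphi$ at $\zeta_t^-$ and Taylor's theorem at $\zeta_t^+$:
$$\begin{aligned}\Delta R_t&\ge(1-g_-)\Delta\zeta_t^--(1-g_+)\Delta\zeta_t^+-\tfrac12g_+(\Delta\zeta_t^+)^2\\&\ge-3\tau U_t+\tau\kappa(g_--g_+)(1-g_+-g_-)-\tau^2\kappa^2g_+\\&\ge3\tau g_+(c_1\kappa\bar\kappa-R_t).\end{aligned}$$
The last line uses $\tau\kappa\le c_0\bar\kappa$ and defines $c_1$. Since $3\tau g_+\le1$, we get $R_{t+1}\ge\min\{R_t,c_1\kappa\bar\kappa\}$. This proves (7), and hence $c\bar\kappa^2g_+\le U_t\le g_+$.

It remains to find the scale of $g_\pm$. We have $g_+\asymp g_-$ and $g_+g_-=e^{-Y_t}(1-g_+)(1-g_-)\asymp e^{-Y_t}$. Hence $g_\pm\asymp e^{-Y_t/2}$. Since $\Delta Y_t=\tau\kappa(g_++g_-)\le1$, it follows that $\Delta(e^{Y_t/2})\asymp\tau\kappa$. Summing gives $g_\pm\asymp\gamma_t$. Finally, $\zeta_t^\pm=\log((1-g_\pm)/g_\pm)=\log(1/\gamma_t)+O(1)$.

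**(b)** By (6), $(\pi^++\pi^-+\kappa)p_t=\pi^+\zeta_t^+-\pi^-\zeta_t^-$. Apply (a).

**(c)** Let $X_t=p_t^{(1)}-p_t^{(2)}$. We first prove by induction that
$$X_t\ge\min\{c_2\,p_t^{(1)},\;\theta_\alpha/4\}\tag{9}$$
for a constant $c_2>0$. Suppose (9) holds up to time $t$, so that $X\ge0$ up to that time. The map $\nu\mapsto\nu+\tau\kappa g(\pm p+\nu)$ is increasing. Its value decreases with $p$ for the upper sign and increases with $p$ for the lower sign. Therefore
$$\nu_t^{+,(1)}\le\nu_t^{+,(2)},\qquad\nu_t^{-,(1)}\ge\nu_t^{-,(2)}.$$
It follows that $\zeta_t^{+,(1)}\le\zeta_t^{+,(2)}+X_t$ and $\zeta_t^{-,(1)}\ge\zeta_t^{-,(2)}-X_t$. The function $\log g$ is decreasing and $1$-Lipschitz, and $\pi_1^\pm=e^{\pm\theta_\alpha}\pi_2^\pm$. Hence
$$U_t^{(1)}-U_t^{(2)}\ge(e^{\theta_\alpha-X_t}-1)\,\pi_2^+g(\zeta_t^{+,(2)})+(1-e^{X_t-\theta_\alpha})\,\pi_2^-g(\zeta_t^{-,(2)}).$$
If $X_t\le\theta_\alpha/2$, then (a) gives $\Delta X_t\ge c\tau\gamma_t\ge c_2\Delta p_t^{(1)}$. Otherwise $X_{t+1}\ge\theta_\alpha/2-\tau\ge\theta_\alpha/4$. This proves (9).

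By (5) and $\mathcal S(\kappa)\ge\mathcal S(0)>0$, we have $\lambda_2/\lambda_1\le1-c$. Part (b) then gives $X_t\ge cp_t^{(1)}-C$. Use this bound when $p_t^{(1)}\ge2C/c$, and (9) otherwise.

**(d)** Up to time $t$, parts (a) and (b) give $0\le p\le C$, and $0\le\nu^\pm\le\tau\kappa t$. Thus $U=U^\circ(p)+O(\tau\kappa t)$, where
$$U^\circ(p)=\pi^+g(p)-\pi^-g(-p).$$
This function vanishes at $\theta$, and its derivative lies in $[-\frac14,-c]$ on $[0,\max\{C,\theta\}]$. For $t'<t$ we obtain
$$|p_{t'+1}-\theta|\le(1-c\tau)|p_{t'}-\theta|+C\tau\cdot\tau\kappa t.$$
Iterating proves (d). ∎

### B.3 Proof for Theorem 4.2 and Corollary 4.5

We work on the event of Lemma B.1. Set $\chi=n\sqrt{\iota/d}\le\delta$. Equation (3) and Lemma B.1(b) give
$$\Delta Q_{j,r,i}=\frac{\tau\kappa}{q_a}\Big[\psi'(jy_iQ_{j,r,i})\,g_i+O\big(\chi\max_{i'}g_{i'}\big)\Big].\tag{10}$$
Since $\|\boldsymbol\xi_i\|^2\asymp\sigma_p^2d\asymp\kappa n$, Lemma B.1(c) gives
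$$|P^0|\le Cc_0\delta/(1+\kappa),\qquad|Q^0|\le Cc_0\delta\bar\kappa.\tag{11}$$

Let $\bar z_i^t=\zeta_t^{s_i,(k_i)}$ be the reference margin of sample $i$. We prove by induction that
$$\max_i|z_i^t-\bar z_i^t|\le C_*\delta\bar\kappa^{-2}=C_*\epsilon\bar\kappa^2\qquad\text{for all }t\le T_*.\tag{12}$$
The constants in the induction do not depend on $C_*$ unless it is displayed. We choose $C_*\ge1$ large, and then $c_0$ small enough that $C_*\epsilon$ is small.

Whenever (12) holds, Lemma B.3(a) shows that $g\asymp-g'\asymp\gamma_t$ on $[\bar z_i^t-1,\bar z_i^t+1]$, an interval containing $z_i^t$. Together with Lemma B.1(a), this gives
$$V^t_{k,b}=U_t^{(k)}+O(C_*\epsilon\bar\kappa^2\gamma_t)=(1+O(C_*\epsilon))\,U_t^{(k)}>0.\tag{13}$$
By (10), we also have at such times
$$\Delta Q^t_{j,r,i}\ge c\tau\kappa\gamma_t\qquad\text{if }a>0\text{ or }jy_iQ^t_{j,r,i}>0.\tag{14}$$

**Step 1: the initial phase.** Let $t_0=\lceil\delta/(\tau(1+\kappa))\rceil$, so that $\delta\le\tau(1+\kappa)t_0\le2\delta$. Equations (4) and (10) always give $|\Delta P|\le C\tau$ and $|\Delta Q|\le C\tau\kappa$. Hence all actual and reference margins are $O(\delta)$ up to time $t_0$. This proves (12) up to $t_0$.

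During this phase, $V_{k,b}=(\pi_k^+-\pi_k^-)/2+O(\delta)\ge c$. By (4) and (11), all $P^{t_0}$ are positive. If $a>0$, then (11) and (14) show that all $Q^{t_0}$ are positive. If $a=0$, they show that each $Q_{-y_i,r,i}$ is nonnegative at some time no later than $t_0$.

Now suppose (12) holds up to a time $t_1\ge t_0$ with $t_1+1\le T_*$. In Steps 2–4, $t$ ranges over $[t_0,t_1]$.

**Step 2: the margin updates.** By (4) and (13), all $P$ remain positive through time $t_1+1$. Hence $\Phi_{k,b}=\frac1m\sum_r(P_{k,b,r}+aP_{k,-b,r})$, and
$$\Delta\Phi_{k,b}=\tau\sum_{b'}M_{bb'}V_{k,b'},\qquad\mathbf M=\frac1{(1+a)^2}\begin{pmatrix}1+a^2&2a\\2a&1+a^2\end{pmatrix}.\tag{15}$$
The rows of $\mathbf M$ sum to one, and $0\preceq\mathbf M\preceq\mathbf I$. We claim that
$$\Delta N_i^t=\tau\kappa\big(g_i^t+O(\delta\gamma_t)\big).\tag{16}$$

If $a>0$, all $Q$ remain positive by (14). Then $N_i=\frac1m\sum_r(Q_{y_i,r,i}+aQ_{-y_i,r,i})$, and (16) follows from (10) and $q_a=1+a^2$.

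If $a=0$, fix $i$ and divide the filters into four groups.

1. *Filters with $j=-y_i$.* From the first time that $Q\ge0$, we have $Q^t\ge-C\chi\tau\kappa\gamma_t$. Indeed, a step from a nonnegative value preserves this bound by (10) and $\gamma_t\le2\gamma_{t+1}$. A step from a negative value satisfying the bound ends at a nonnegative value by (14). The outputs $\psi(-Q)$, and hence their increments, are $O(\chi\tau\kappa\gamma_t)$.

2. *Filters with $j=y_i$ and $Q^0>0$.* These remain active by (14), and each output increases by $2\tau\kappa(g_i+O(\chi\gamma_t))$. There are $(\frac12+O(\delta))m$ of them by Lemma B.1(d).

3. *Filters with $j=y_i$ and $Q^0<-\delta\sigma_0\|\boldsymbol\xi_i\|$.* While such a filter is inactive, the total movement of $Q$ is at most
$$C\chi\sum_{t'\le t_1}\tau\kappa\gamma_{t'}\le C\chi\log(1+\tau\kappa T_*)=Cc_0\delta\sigma_0\sigma_p\sqrt d<\delta\sigma_0\|\boldsymbol\xi_i\|.$$
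It therefore stays inactive through time $t_1+1$.

4. *The remaining filters.* There are $O(\delta m)$ of them by Lemma B.1(d), and each output changes by $O(\tau\kappa\gamma_t)$.

Adding these contributions proves (16).

**Step 3: margins within a class.** If $i,i'$ belong to one class, their feature margins coincide. For $x_t=z_i^t-z_{i'}^t$, equation (16) and the mean value theorem give
$$x_{t+1}=(1-\tau\kappa h_t)x_t+O(\tau\kappa\delta\gamma_t),\qquad h_t\asymp\gamma_t.$$
Lemma B.2 with the scalar $\mathbf K=\kappa$ shows that $|z_i-z_{i'}|\le C\delta$ through time $t_1+1$.

**Step 4: margins across classes.** Fix an axis and choose one sample from each of its four classes, which are nonempty by Lemma B.1(a). Let $x_{b,s}$ be the margin of the chosen sample minus $\zeta^s$. Write
$$g(\zeta^s+x_{b,s})-g(\zeta^s)=-h_{b,s}x_{b,s},\qquad h_{b,s}\asymp\gamma_t.$$
Step 3 and Lemma B.1(a) give
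$$V_b-U=-\sum_ss\,\pi^sh_{b,s}x_{b,s}+O(\delta\gamma_t).$$
Now subtract (1) from the margin update given by (15) and (16). Since the rows of $\mathbf M$ sum to one, the vector $\mathbf x_t\in\mathbb R^4$ satisfies
$$\mathbf x_{t+1}=(\mathbf I-\tau\mathbf K\mathbf H_t)\mathbf x_t+O\big(\tau(1+\kappa)\delta\gamma_t\big),$$
where
$$\mathbf H_t=\mathrm{diag}(\pi^sh_{b,s}),\qquad K_{(b,s),(b',s')}=ss'M_{bb'}+\frac{\kappa}{\pi^s}\mathbf 1_{(b,s)=(b',s')}.$$
The first summand of $\mathbf K$ is positive semidefinite with norm at most $2$. Thus $\mathbf K$ has spectrum in $[\kappa,C(1+\kappa)]$. Since $\tau(1+\kappa)\le\delta$, Lemma B.2 applies and gives $\|\mathbf x_{t_1+1}\|\le C\delta\bar\kappa^{-3/2}$. Together with Step 3, this proves (12) at time $t_1+1$ for large enough $C_*$. The induction is complete.

**Step 5: the conclusions.** Equation (2) follows from (13) and the convex combination in (4). Since
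$$\Delta\Gamma-|\Delta\Lambda|=\min\{\Delta P_1,\Delta P_2\},$$
part (i) follows from Lemma B.3(a). All $U_t$ are positive, so summing (2) gives
$$(1+a)(\hat\Gamma^t+\hat\Lambda^t)=(1+O(\epsilon))p_t^{(1)},\qquad(1+a)(\hat\Gamma^t-\hat\Lambda^t)=(1+O(\epsilon))p_t^{(2)}.$$
Part (ii) now follows from Lemma B.3(c). Part (iii) follows from Lemma B.3(b) and (5).

The same identities give
$$\frac{\hat\Lambda^t}{\hat\Gamma^t}=\frac{p_t^{(1)}-p_t^{(2)}}{p_t^{(1)}+p_t^{(2)}}+O(\epsilon).$$
Lemma B.3(d), Lemma B.3(b) and (5) yield the two formulas of Corollary 4.5 whenever their error terms are below a small constant. Otherwise the formulas hold trivially, because all the ratios lie in $[0,1]$. ∎

### B.4 Proof for Proposition 4.3

Let $t_1=\lfloor T_*\rfloor$, so that $t_1\ge t_0$ and $\gamma_{t_1}\le\delta$. By the hypothesis, we can fix $\varsigma>0$ such that $A=2e^{2\varsigma}$ satisfies
$$\frac{(A+1)^2}{2A}<\frac{\pi_2^+}{\pi_2^-}<\frac{\pi_1^+}{\pi_1^-}.\tag{17}$$
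We prove by induction on $t\ge t_1$ that every cell satisfies:

- **(I1)** $V^t>0$.
- **(I2)** $z^t_{i'}-z^t_i\le\log A$ for all $i,i'$ in the cell with $s_i\ge s_{i'}$.
- **(I3)** $\gamma_t/C_1\le g_i^t\le C_1\gamma_t$ for all $i$ in the cell.

For large $C_1$, these hold at $t_1$ by (12), (13) and Lemma B.3(a). Below, $o(1)$ denotes a quantity that tends to zero with $\delta$ for fixed $\alpha,\beta,C_1$, uniformly in $t$ and the other parameters.

Assume (I1)–(I3) up to time $t$. By (I1), all $P$ remain positive, so (15) holds with $\mathbf M=\mathbf I$. The arguments for groups 1 and 2 in Step 2 use only $g_i\asymp\gamma_t$, so they remain valid. By (10), each of the other $(\frac12+o(1))m$ filters changes its output by an amount between $-o(1)\tau\kappa g_i$ and $(2+o(1))\tau\kappa g_i$. Therefore
$$\Delta z_i=\tau(s_iV+\kappa\vartheta_ig_i),\qquad1-o(1)\le\vartheta_i\le2+o(1).\tag{18}$$
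Also $g_i=o(1)$ and $\Delta z_i=o(1)$.

**Proof of (I2).** Suppose $z_{i'}-z_i\ge\log2+\varsigma$. Then $g_{i'}/g_i\le(1+o(1))e^{-\varsigma}/2$. By (18), (I1) and $s_i\ge s_{i'}$, the difference does not increase. If the difference is smaller than $\log2+\varsigma$, one step cannot take it above $\log2+2\varsigma$.

**Proof of (I1).** Let $\sum_\pm$ denote sums over the two classes of the cell, and set $G_\pm=\sum_\pm2\omega_ig_i$. Then $V=G_+-G_-$. Since $\Delta g_i=-(1+o(1))g_i\Delta z_i$, equation (18) gives
$$\Delta V\ge-o(1)V+\tau\kappa\Big[(1-o(1))\sum\nolimits_-2\omega_ig_i^2-(2+o(1))\sum\nolimits_+2\omega_ig_i^2\Big].$$
By Cauchy–Schwarz and Lemma B.1(a), the first sum is at least $(1-o(1))G_-^2/\pi^-$.

For the second sum we use the Pólya–Szegő inequality. By (I2), the $g_i$ in a class lie in an interval $[x,Ax]$. If their mean is $\bar g$, averaging $(g_i-x)(Ax-g_i)\ge0$ bounds their mean square by
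$$(A+1)x\bar g-Ax^2\le\frac{(A+1)^2}{4A}\,\bar g^2.$$
The second sum is thus at most $(1+o(1))\frac{(A+1)^2}{4A}G_+^2/\pi^+$. By the strict inequality (17), the bracket is at least
$$(1-o(1))\frac{G_-^2-G_+^2}{\pi^-}\ge-o(1)V.$$
Hence $V^{t+1}\ge V^t/2>0$.

**Proof of (I3).** Through time $t+1$, (I1) and (I2) make all $g_i$ in a cell comparable, with constants independent of $C_1$. Choose $i,i'$ in the cell with opposite signs, and put $Y=z_i+z_{i'}$. Every $g$ in the cell is of order $e^{-Y/2}$. By (18), $\Delta Y\asymp\tau\kappa e^{-Y/2}$, and so $\Delta(e^{Y/2})\asymp\tau\kappa$. Summing from $t_1$ gives $e^{Y^{t+1}/2}\asymp1/\gamma_{t+1}$, again with constants independent of $C_1$. This proves (I3) for large enough $C_1$.

By (I1) and (4), $\Delta P_1$ and $\Delta P_2$ are positive for all $t\ge t_1$. Theorem 4.2 covers the earlier iterations. ∎

### B.5 Proof for Proposition 4.4

For $a=1$, the network is the linear predictor $\bar{\mathbf w}=\frac1m\sum_{j,r}j\mathbf w_{j,r}$ applied to $\mathbf x_1+\boldsymbol\xi$. It follows gradient descent with step size $2\eta/m$, and $\Delta(\Gamma-\Lambda)=\frac12\Delta\langle\bar{\mathbf w},\mathbf u_2\rangle$. Up to scale, $L$ is the unweighted logistic loss with each sample of the first environment repeated nine times.

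By [17, Theorem 3], on separable data and for a sufficiently small step size, $\bar{\mathbf w}^t/\log t$ converges from any initialization to the minimum-norm vector $\mathbf w^\star$ whose margins are all at least one. Repeating samples does not change $\mathbf w^\star$.

As $d\to\infty$ with $n,\kappa$ fixed, the Gram matrix $\mathbf G$ of the $n$ vectors $y_i(\mathbf x_{i,1}+\boldsymbol\xi_i)$ converges in probability to the positive definite matrix
$$G^\infty_{ii'}=2s_is_{i'}\mathbf 1_{k_i=k_{i'}}+2\kappa n\mathbf 1_{i=i'}.$$
Let $J_k^\pm$ count the samples with $k_i=k$ and $s_i=\pm1$. Direct substitution shows that
$$\big((\mathbf G^\infty)^{-1}\mathbf 1\big)_i=\frac{1-s_i\hat p_{k_i}}{2\kappa n}>0,\qquad\hat p_k=\frac{J_k^+-J_k^-}{J_k^++J_k^-+\kappa n}.$$
So with probability tending to one, $\mathbf G$ is invertible and $\mathbf G^{-1}\mathbf 1$ is entrywise positive. The data are then separable, and the KKT conditions identify $\mathbf G^{-1}\mathbf 1$ as the coefficient vector of $\mathbf w^\star$. Consequently $\langle\mathbf w^\star,\mathbf u_2\rangle\to\hat p_2$.

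Finally, as $n\to\infty$, $(J_2^+-J_2^-)/n$ converges in probability to $\alpha-(0.1\beta_1+0.9\beta_2)=-0.115$. Thus $\langle\mathbf w^\star,\mathbf u_2\rangle<0$ with the required probability. ∎

### B.6 Proof for Theorem 4.6

In this proof we run (1) with $\kappa$ replaced by zero. Then $p_{t+1}=p_t+\tau U^\circ(p_t)$, with $U^\circ$ as in the proof of Lemma B.3(d). Since $\tau\le1$ and $-\frac14\le(U^\circ)'\le-c$ on $[0,\theta_k]$, the iterates stay in that interval and satisfy
$$|p_t-\theta_k|\le Ce^{-c\tau t},\qquad U_t\ge(1-\tau/4)^tU_0\ge ce^{-\tau t}.\tag{19}$$

**A uniform bound on the noise gradient.** We work on the event of Lemma B.1. Put $\|\mathbf h\|_\omega^2=\sum_i\omega_ih_i^2$ and $\phi=d\iota/\underline n$. For all $\mathbf h\in\mathbb R^n$ and $\mathbf w\in\mathbb R^d$,
$$\Big\|\sum_i\omega_ih_i\boldsymbol\xi_i\Big\|\le\|\boldsymbol\Sigma\|^{1/2}\|\mathbf h\|_\omega,\qquad\big\|(\langle\mathbf w,\boldsymbol\xi_i\rangle)_i\big\|_\omega\le\|\boldsymbol\Sigma\|^{1/2}\|\mathbf w\|.\tag{20}$$
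Lemma B.1(e) and the hypotheses give
$$\|\boldsymbol\Sigma\|\le C,\qquad\|\boldsymbol\Sigma\|\min\{1,\sqrt\phi\}\le C\sigma_p^2(\sqrt\phi+\phi)\le C\delta.\tag{21}$$
We claim that, outside a further event of probability $\rho/2$, for all $k,s$,
$$\sup_{\mathbf w}\Big\|\sum_{i:\,k_i=k,\,s_i=s}\omega_iy_i\psi'(\langle\mathbf w,\boldsymbol\xi_i\rangle)\boldsymbol\xi_i\Big\|\le C\|\boldsymbol\Sigma\|^{1/2}\min\{1,\sqrt\phi\}.\tag{22}$$
The bound by $\|\boldsymbol\Sigma\|^{1/2}$ follows from (20). For the other bound, condition on all $(k_i,s_i,\boldsymbol\xi_i)$. The labels remain independent uniform signs. An arrangement of $n$ hyperplanes in $\mathbb R^d$ has at most $(2n+1)^d$ faces, which bounds the number of derivative patterns. Fix a pattern and a unit vector. The projection of the sum onto that vector is a Rademacher sum whose squared coefficients total at most $\|\boldsymbol\Sigma\|/\underline n$. Hoeffding's inequality and a union bound over the patterns and a $\frac12$-net of the sphere of size $5^d$ prove (22).

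**Tracking.** Let $\bar z_i^t=s_ip_t^{(k_i)}$, and define
$$e_t=\max_{k,j,r}\Big|P^t_{k,j,r}-\frac{p_t^{(k)}}{1+a}\Big|+\max_{j,r}\big\|(\langle\mathbf w^t_{j,r},\boldsymbol\xi_i\rangle)_i\big\|_\omega.$$
Lemma B.1(b) and (c) give $e_0\le C\delta$. Since $\psi$ is $1$-Lipschitz and $\psi(x)-\psi(-x)=(1+a)x$, we have $\|\mathbf z^t-\bar{\mathbf z}^t\|_\omega\le2e_t$. With Lemma B.1(a), this gives
$$|V^t_{k,b}-U_t^{(k)}|\le C(e_t+\delta).\tag{23}$$
By (4), the first term of $e_t$ grows by at most $C\tau(e_t+\delta)$ in one step.

For the second term, split $g(z_i)$ in the noise part of (3) into $g(\bar z_i)$ and $g(z_i)-g(\bar z_i)$. The value $g(\bar z_i)\in[0,1]$ depends only on $(k_i,s_i)$. Its contribution is therefore at most $C\tau\delta$ by (20)–(22). The difference contributes at most $C\tau e_t$ by (20) and (21).

Thus $e_{t+1}\le e_t+C\tau(e_t+\delta)$, and so $e_t+\delta\le C\delta e^{C\tau t}$. For $\tau t\le c_0\log(1/\delta)$, this bound and (19) give
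$$e_t+\delta\le C\sqrt\delta\,U_t^{(k)}\le C\sqrt\delta.$$
By (23), all $V^t_{k,b}$ are positive, so (4) gives $\Delta\Gamma^t>|\Delta\Lambda^t|$. The estimates for $\Lambda^t$ and $\Gamma^t$ follow from the bound on $e_t$, (19) and (5). ∎
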